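\documentclass[12pt, a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}

\title{\large\bf Asymptotic Normality of Estimated Spatial Treatment Effect
Boundaries: An Elementary Proof with Corrected Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper gives a short, self-contained proof that the first
distance at which a local linear fit falls to a fixed fraction of its value at
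the source is asymptotically normal at rate $n^{-2/5}$. This is the main
theorem of \citet{kikuchi}. The proof never differentiates the fitted curve and
uses no result from the theory of kernel smoothing. It writes the kernel as a
mixture of step functions and applies Doob's inequality to the errors ordered by
distance. The theorem cannot be proved exactly as printed, because it is false:
its bias and variance omit the estimation error at the source, its bias has the
wrong sign, and four regularity conditions are missing. I prove the corrected
statement for the same estimator and a wider range of bandwidths, and show by
example that none of the four conditions can be deleted.
\end{abstract}

\section{Introduction}

The effect of a localized treatment fades with distance, and a researcher who
needs control units must decide where it has faded enough. \citet{kikuchi}
defines this spatial boundary $d^*$ as the distance at which the mean outcome
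$m(d)$ first falls to $\varepsilon m(0)$. He estimates it by substituting a
local linear fit $\hat m$ for $m$. His main theoretical result, Theorem 4.2 of
that paper, is a normal limit for the resulting estimator $\hat d^*$.

The difficulty is that $\hat d^*$ depends on the whole path of $\hat m$. One
must exclude early false crossings and then control the fit at a random point.
The usual argument, which Kikuchi sketches, expands $\hat m$ around $d^*$. To
complete it one needs a uniform convergence theorem for $\hat m$, another for
its derivative, and a joint limit theorem for the fits at $0$ and $d^*$.

This paper expands $m$ instead. The idea is that the error $\hat m-m$ hardly
changes over distances that are small relative to the bandwidth $h$. It is
therefore enough to place $\hat d^*$ within $o(h)$ of $d^*$, and a very crude
bound does that.

\subsection{Main Findings}

\textbf{Finding 1: One maximal inequality controls the noise.} Applied to the
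whole sample, Doob's inequality excludes false crossings. Applied to short
intervals, it shows that near $d^*$ the fit is a vertical shift of $m$, up to a
negligible error. The normal limit follows (Theorem \ref{thm:main}).

\textbf{Finding 2: The printed constants need correction.} The threshold
$\varepsilon\hat m(0)$ is estimated at the same rate as the curve, so it enters
both the bias and the variance. In a linear Gaussian example the true limiting
variance is three times the printed one (Example \ref{ex:benchmark}).

\subsection{Contributions}

\textbf{1. A Simpler Proof.} The proof consists of two lemmas and a crossing
argument, all given in Appendix \ref{app:proofs}. Its outside inputs are three
textbook facts about independent random variables. Table \ref{tab:compare}
shows what it removes.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the Two Arguments}
\label{tab:compare}
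\begin{tabular}{p{3.1cm}p{4.7cm}p{4.7cm}}
\toprule
Task & Usual argument & This paper\\
\midrule
Exclude false crossings & Uniform rate theorem for $\hat m$ &
Doob's inequality and the Kolmogorov--Smirnov rate\\[3pt]
Pass from $\hat d^*$ to $d^*$ & Smooth kernel and uniform consistency of
$\hat m'$ near $d^*$ & The same Doob bound on a short interval\\[3pt]
Identify the limit & Local linear limit theory, interior and endpoint &
Lindeberg's theorem for one explicit sum\\
\bottomrule
\end{tabular}
\end{table}

\textbf{2. A Correct Statement at Full Strength.} I keep Kikuchi's estimator,
random design, heteroskedastic errors and smoothness class. No moment above the
second is used, the density of distance may be unbounded, and the kernel may be
discontinuous. The only hypotheses added to his are those of Assumption
\ref{as:reg}, and the result fails if any one of them is removed (Proposition
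\ref{prop:needed}).

\subsection{Relation to Literature}

\subsubsection{Zeros of Regression Functions}

Apart from \citet{kikuchi}, the closest work is \citet{muller}, who proves
asymptotic normality for zeros of fixed-design kernel estimates by way of
uniform convergence of the estimated derivative. \citet{hlavka} studies optimal
designs for such estimators. \citet{riedel} bounds the probability of false
zeros under Gaussian errors, using a crossing formula for differentiable
processes. I know of no earlier complete proof for the present estimator, whose
level is itself estimated at an endpoint.

\subsubsection{Uniform Convergence of Kernel Estimators}

Sharp uniform rates are proved by \citet{mack}, \citet{einmahl} and
\citet{hansen}, using truncation together with strong approximation or
exponential inequalities. I need only the older and cruder device of
\citet{nadaraya}, who integrates a kernel of bounded variation by parts against
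the empirical distribution function; see \citet{schuster} for regression. My
mixture of step functions is a form of that device. Partial sums of errors
ordered by the regressor go back to \citet{bhattacharya}.

\subsubsection{Nonsmooth Estimating Equations}

Differentiating the population equation, while bounding only the increments of
the sampling error, is the method of \citet{bahadur} for quantiles and of
\citet{huber} for $M$-estimators. None of these tools is new. What this paper
adds is the observation that, when $nh^4\to\infty$, the crude device supplies
both the localization and the increment bound that this method requires.

\subsection{Roadmap}

Sections 2 and 3 set out the model and identify the boundary. Section 4 states
the limit theorem. Section 5 compares it with the printed version and examines
the added conditions. Section 6 concludes. Appendix \ref{app:proofs} contains
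the proof, and Appendix \ref{app:examples} contains counterexamples on which the
proof does not depend.

\section{Theoretical Framework}

Unit $i$ has outcome $Y_i$ and lies at distance $D_i\in I=[0,\bar d]$ from the
source.

\begin{assumption}[Data Generating Process]\label{as:dgp}
The pairs $(Y_i,D_i)$, $i=1,\dots,n$, are independent and identically
distributed, with
\[
Y_i=m(D_i)+\xi_i,\qquad \E[\xi_i\mid D_i]=0,\qquad
\E[\xi_i^2\mid D_i]=\sigma^2(D_i)<\infty .
\]
The distribution function $F$ of $D_i$ has a density $f$ with $\inf_I f>0$.
\end{assumption}

I set $f=\sigma^2=0$ outside $I$. For a fixed $\varepsilon\in(0,1)$, the spatial
boundary is
\[
d^*=\inf\{d\in I: m(d)\le\varepsilon m(0)\}.
\]

\section{Nonparametric Identification}

\begin{assumption}[Smooth Decay Through the Threshold]\label{as:m}
The function $m$ is twice continuously differentiable on $I$, $m'<0$ on $I$,
and $m(0)>\varepsilon m(0)>m(\bar d)$.
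\end{assumption}

The law of the data determines $m$ almost everywhere on $I$ because $f>0$, and
hence everywhere by continuity. By the intermediate value theorem and strict
monotonicity, $d^*$ is the only solution of
\begin{equation}\label{eq:root}
m(d^*)=\varepsilon m(0),
\end{equation}
and $0<d^*<\bar d$. This is Kikuchi's identification argument. By compactness,
$a=\min_I|m'|$ is positive.

\section{Nonparametric Estimation and Inference}

\subsection{Local Linear Regression and the Boundary Estimator}

\begin{assumption}[Kernel]\label{as:K}
The kernel $K$ is nonnegative, vanishes outside $[-1,1]$, and satisfies
$\int K=1$ and $\int uK(u)\,du=0$.
\end{assumption}

\begin{definition}[Estimators]
Let $z(u)=(1,u)^\top$ and $U_i=U_i(d)=(D_i-d)/h$. The fit $\hat m(d)$ is the
first coordinate of the vector $\beta\in\R^2$ that minimizes
$\sum_i K(U_i)\{Y_i-z(U_i)^\top\beta\}^2$, and
\[
\hat d^*=\inf\{d\in I:\hat m(d)\le\varepsilon\hat m(0)\}.
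\]
\end{definition}

Put $\hat m(d)=0$ if the minimizer is not unique, and $\inf\emptyset=\bar d$.
With probability tending to one, neither convention is used. The probability
space is taken to be complete, so that the hitting time $\hat d^*$ and the
suprema below are measurable.

The limit involves the equivalent kernels \citep{fan} at the two points
$x\in\{0,d^*\}$. With $A_0=[0,1]$ and $A_{d^*}=[-1,1]$, define
\begin{equation}\label{eq:equiv}
\Gamma_x=\int_{A_x}Kzz^\top,\qquad
K_x(u)=(1,0)\,\Gamma_x^{-1}z(u)K(u)\,\ind\{u\in A_x\}.
\end{equation}
Since $\int uK=0$, the kernel has positive mass on each side of zero. The
matrices $\int_0^1Kzz^\top$ and $\int_{-1}^0Kzz^\top$ are therefore positive
definite, and \eqref{eq:equiv} makes sense. Explicitly, $K_{d^*}=K$, and on
$[0,1]$
\[
K_0(u)=\frac{\nu_2-\nu_1u}{\nu_0\nu_2-\nu_1^2}\,K(u),\qquad
\nu_j=\int_0^1u^jK(u)\,du .
\]

\subsection{Asymptotic Theory}

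Assumptions \ref{as:dgp}, \ref{as:m} and \ref{as:K} are Kikuchi's. The next one
is weaker than his requirement that $n^{1/5}h\to c>0$.

\begin{assumption}[Bandwidth]\label{as:h}
The sequence $h=h_n$ satisfies $nh^4\to\infty$ and $nh^5=O(1)$.
\end{assumption}

His sketch also appeals to standard limit theorems for $\hat m$ without listing
their regularity conditions. The following ones suffice here.

\begin{assumption}[Regularity]\label{as:reg}\leavevmode
\begin{itemize}
\item[(i)] As functions on $I$, $f$ and $\sigma^2$ are continuous at $0$ and at
$d^*$.
\item[(ii)] $\E\xi_i^2<\infty$.
\item[(iii)] As $t\to\infty$, $\E[\xi_i^2\ind\{|\xi_i|>t\}\mid D_i=d]\to0$
uniformly for $d$ in some neighborhood of $\{0,d^*\}$ in $I$.
\item[(iv)] $K$ has bounded variation.
\end{itemize}
\end{assumption}

Given (i), part (iii) holds whenever $\xi_i=\sigma(D_i)\zeta_i$ with $\zeta_i$ of
unit variance and independent of $D_i$. It also holds if a conditional moment of
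order above two is bounded. Part (iv) covers the Epanechnikov, triangular and
uniform kernels.

\begin{theorem}[Asymptotic Normality]\label{thm:main}
Under Assumptions \ref{as:dgp}, \ref{as:m} and \ref{as:K}--\ref{as:reg},
$\hat d^*\overset{p}{\to}d^*$ and
\[
\sqrt{nh}\,\bigl(\hat d^*-d^*-B_n\bigr)\overset{d}{\to}N(0,V),
\]
where
\begin{align}
B_n&=\frac{h^2}{2m'(d^*)}\left[\varepsilon\,m''(0)\int u^2K_0
      -m''(d^*)\int u^2K\right],\label{eq:B}\\
V&=\frac1{m'(d^*)^2}\left[\frac{\sigma^2(d^*)}{f(d^*)}\int K^2
      +\varepsilon^2\,\frac{\sigma^2(0)}{f(0)}\int K_0^2\right].\label{eq:V}
\end{align}
\end{theorem}

\begin{remark}
When $n^{1/5}h\to c>0$, the rate is $n^{-2/5}$, as Kikuchi asserts. Assumption
\ref{as:h} also permits undersmoothing: if $nh^5\to0$, then $B_n$ can be
omitted.
\end{remark}

\section{Extensions and Robustness}

\subsection{Comparison with the Printed Constants}

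Theorem 4.2 of \citet{kikuchi} has, in place of \eqref{eq:B} and \eqref{eq:V},
\[
\tilde B_n=\frac{h^2m''(d^*)}{2m'(d^*)}\int u^2K+o(h^2),\qquad
\tilde V=\frac{\sigma^2(d^*)}{m'(d^*)^2f(d^*)}\int K^2 .
\]
His sketch reaches the correct linear approximation. Its final step loses the
term $\varepsilon\{\hat m(0)-m(0)\}$ and the minus sign in front of
$\hat m(d^*)-m(d^*)$. Under the assumptions of Theorem \ref{thm:main} with
$n^{1/5}h\to c>0$, a comparison of the two limits shows that the printed
conclusion holds if and only if
\[
\sigma^2(0)=0\qquad\text{and}\qquad
\varepsilon\,m''(0)\int u^2K_0=2m''(d^*)\int u^2K .
\]

\begin{example}[Variance]\label{ex:benchmark}
Let $D_i$ be uniform on $[0,1]$ and let $\xi_i$ be standard normal and
independent of $D_i$. Take $m(d)=1-d$, $\varepsilon=1/2$,
$K=\frac12\ind_{[-1,1]}$ and $h=n^{-1/5}$. The assumptions of both papers hold,
with $d^*=1/2$ and $B_n=0$. Here $K_0(u)=4-6u$ on $[0,1]$, so $\int K_0^2=4$ and
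$V=3/2$. The printed value is $\tilde V=1/2$.
\end{example}

\begin{example}[Bias]
For the Epanechnikov kernel, $\int u^2K=1/5$ and $\int u^2K_0=-11/95$. Under
exponential decay $m(d)=e^{-\kappa d}$, formula \eqref{eq:B} gives
$B_n=3\kappa h^2/19$. The printed leading term is $-\kappa h^2/10$.
\end{example}

\subsection{Role of the Regularity Conditions}

Correcting the constants is not enough to make the printed theorem true.

\begin{proposition}\label{prop:needed}
Theorem \ref{thm:main} becomes false if any one of the four parts of Assumption
\ref{as:reg} is deleted, even when $h=n^{-1/5}$.
\end{proposition}

The four examples are in Appendix \ref{app:examples}. I do not claim that these
conditions are the weakest possible.

\section{Conclusion}

The plug-in boundary estimator is asymptotically normal at the rate Kikuchi
states, with a bias and a variance that include the error at the source. Proving
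this takes neither a sharp uniform rate nor an estimate of the slope. A uniform
error of $o_p(h)$ confines the crossing to a window on which the fit is
essentially a shifted copy of $m$, and the shift is asymptotically normal.

\begin{thebibliography}{99}\small

\bibitem[Bahadur(1966)]{bahadur} Bahadur, R. R. (1966): ``A Note on Quantiles in
Large Samples,'' \emph{Annals of Mathematical Statistics}, 37, 577--580.

\bibitem[Bhattacharya(1974)]{bhattacharya} Bhattacharya, P. K. (1974):
``Convergence of Sample Paths of Normalized Sums of Induced Order Statistics,''
\emph{Annals of Statistics}, 2, 1034--1039.

\bibitem[Durrett(2019)]{durrett} Durrett, R. (2019): \emph{Probability: Theory
and Examples}, 5th ed., Cambridge University Press.

\bibitem[Einmahl and Mason(2005)]{einmahl} Einmahl, U. and D. M. Mason (2005):
``Uniform in Bandwidth Consistency of Kernel-Type Function Estimators,''
\emph{Annals of Statistics}, 33, 1380--1403.

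\bibitem[Fan and Gijbels(1996)]{fan} Fan, J. and I. Gijbels (1996): \emph{Local
Polynomial Modelling and Its Applications}, Chapman and Hall.

\bibitem[Hansen(2008)]{hansen} Hansen, B. E. (2008): ``Uniform Convergence Rates
for Kernel Estimation with Dependent Data,'' \emph{Econometric Theory}, 24,
726--748.

\bibitem[Hl\'avka(2012)]{hlavka} Hl\'avka, Z. (2012): ``Optimal Designs for
Nonparametric Estimation of Zeros of Regression Functions,'' \emph{Tatra
Mountains Mathematical Publications}, 51, 55--65.

\bibitem[Huber(1967)]{huber} Huber, P. J. (1967): ``The Behavior of Maximum
Likelihood Estimates under Nonstandard Conditions,'' \emph{Proceedings of the
Fifth Berkeley Symposium}, 1, 221--233.

\bibitem[Kikuchi(2025)]{kikuchi} Kikuchi, T. (2025): ``Nonparametric
Identification and Estimation of Spatial Treatment Effect Boundaries: Evidence
from 42 Million Pollution Observations,'' arXiv:2510.12289.

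\bibitem[Mack and Silverman(1982)]{mack} Mack, Y. P. and B. W. Silverman (1982):
``Weak and Strong Uniform Consistency of Kernel Regression Estimates,''
\emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 61,
405--415.

\bibitem[M\"uller(1985)]{muller} M\"uller, H.-G. (1985): ``Kernel Estimators of
Zeros and of Location and Size of Extrema of Regression Functions,''
\emph{Scandinavian Journal of Statistics}, 12, 221--232.

\bibitem[Nadaraya(1965)]{nadaraya} Nadaraya, E. A. (1965): ``On Non-Parametric
Estimates of Density Functions and Regression Curves,'' \emph{Theory of
Probability and Its Applications}, 10, 186--190.

\bibitem[Riedel(1997)]{riedel} Riedel, K. S. (1997): ``Improved Asymptotics for
Zeros of Kernel Estimates via a Reformulation of the Leadbetter--Cryer
Integral,'' \emph{Statistics and Probability Letters}, 32; arXiv:1803.03896.

\bibitem[Schuster and Yakowitz(1979)]{schuster} Schuster, E. and S. Yakowitz
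(1979): ``Contributions to the Theory of Nonparametric Regression, with
Application to System Identification,'' \emph{Annals of Statistics}, 7,
139--149.

\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

I use three classical facts \citep[see, e.g.,][]{durrett}.
\begin{itemize}
\item \emph{Doob's inequality.} If $X_1,\dots,X_k$ are independent with mean
zero, then $\E\max_{j}(X_1+\dots+X_j)^2\le4\sum_j\E X_j^2$.
\item \emph{The Kolmogorov--Smirnov rate.} The empirical distribution function
$F_n$ of $D_1,\dots,D_n$ satisfies $\sup|F_n-F|=O_p(n^{-1/2})$.
\item \emph{Lindeberg's theorem.} For each $n$, let $X_{n1},\dots,X_{nn}$ be
i.i.d.\ with mean zero. If $n\E X_{n1}^2\to V\in[0,\infty)$ and
$n\E[X_{n1}^2\ind\{|X_{n1}|>t\}]\to0$ for all $t>0$, then
$\sum_iX_{ni}\overset{d}{\to}N(0,V)$.
\end{itemize}

Put $r=(nh)^{-1/2}$. Assumption \ref{as:h} gives $h\to0$, $r\to0$, and
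\begin{equation}\label{eq:rates}
\frac1{h\sqrt n}=o(h),\qquad h^2=O(r).
\end{equation}
In both lemmas, $x$ is either $0$ or $d^*$, and $\delta=\delta_n$ is any
nonrandom positive sequence with $\delta=o(h)$. Constants $C$ do not depend on
$n$ or $d$. For a scalar, vector or matrix function $g$, write
\[
S_g(d)=\frac1{nh}\sum_ig(U_i(d)),\qquad
N_g(d)=\frac1{nh}\sum_ig(U_i(d))\,\xi_i .
\]

\subsection{Kernel Sums}

\begin{lemma}\label{lem:sums}
Let $g$ have bounded variation and vanish outside $[-1,1]$. Then
\begin{itemize}
\item[(a)] $\sup_d|S_g(d)-\E S_g(d)|=o_p(h)$ and $\sup_d|N_g(d)|=o_p(h)$;
\item[(b)] $\sup_{|d-x|\le\delta}|N_g(d)-N_g(x)|=o_p(r)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $M(A)=\sum_i\xi_i\ind\{D_i\in A\}$. For an interval $J$, let $W(J)$ be the
maximum of $|M(A)|$ over intervals $A\subseteq J$. Condition on the distances,
and list the observations in $J$ in order of distance. Their errors are
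independent with mean zero, and each $M(A)$ is a difference of two of their
partial sums. Doob's inequality, averaged over the distances, gives
\begin{equation}\label{eq:doob}
\E\,W(J)^2\le16\,n\int_J\sigma^2f .
\end{equation}

By the Jordan decomposition and linearity, it suffices to prove (a) and (b) for
a nondecreasing scalar function $g$ that equals $0$ on $(-\infty,-1)$ and $1$ on
$(1,\infty)$. For $0<s<1$, the set $H_s=\{g>s\}$ is an open or closed half-line
with endpoint $t_s\in[-1,1]$, and $g(u)=\int_0^1\ind\{u\in H_s\}\,ds$. Hence
\[
N_g(d)=\frac1{nh}\int_0^1M(d+hH_s)\,ds ,
\]
and the same formula holds for $S_g$ with every $\xi_i$ replaced by $1$.

(a) These formulas give, for all $d$,
\[
|S_g(d)-\E S_g(d)|\le\frac{\sup|F_n-F|}{h},\qquad
|N_g(d)|\le\frac{W(\R)}{nh}.
\]
Both bounds are $O_p(1/(h\sqrt n))$, the second by \eqref{eq:doob} and
$\E\xi_i^2<\infty$. Now use \eqref{eq:rates}.

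(b) If $|d-x|\le\delta$, the half-lines $d+hH_s$ and $x+hH_s$ differ by a
subinterval of $J_s=[x+ht_s-\delta,\,x+ht_s+\delta]$. The supremum in (b) is
therefore at most $(nh)^{-1}\int_0^1W(J_s)\,ds$. Because $\sigma^2f$ is bounded
near $x$, \eqref{eq:doob} bounds the mean of this quantity, for large $n$, by
\[
\frac{C\sqrt{n\delta}}{nh}=Cr\sqrt{\delta/h}=o(r).\qedhere
\]
\end{proof}

\subsection{The Fitted Curve}

\begin{lemma}\label{lem:fit}
Let $\Delta=\hat m-m$ and
\[
L_x=\frac{N_{K_x}(x)}{f(x)}+\frac{h^2}{2}\,m''(x)\int u^2K_x .
\]
Then
\begin{itemize}
\item[(a)] $\sup_{d\in I}|\Delta(d)|=o_p(h)$;
\item[(b)] $\sup_{d\in I,\,|d-x|\le\delta}|\Delta(d)-L_x|=o_p(r)$, and
$L_x=O_p(r)$.
\end{itemize}
\end{lemma}

\begin{proof}
Lemma \ref{lem:sums} applies to each function $g(u)=u^jK(u)$, $0\le j\le3$, and
\begin{equation}\label{eq:mean}
\E S_g(d)=\int g(u)f(d+hu)\,du .
\end{equation}
Let $G=S_{Kzz^\top}$. For $d\in I$ and $h\le\bar d/2$, one of $[d,d+h]$ and
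$[d-h,d]$ lies in $I$. So $\E G(d)$ dominates $\inf_If$ times one of the
positive definite matrices $\int_0^1Kzz^\top$ and $\int_{-1}^0Kzz^\top$. By
Lemma \ref{lem:sums}(a), with probability tending to one, every $G(d)$ is
invertible and $\sup_I\|G^{-1}\|\le C$.

Taylor's formula gives
$Y_i=m(d)+hm'(d)U_i+\frac12h^2U_i^2m''(\tilde d_i)+\xi_i$, with $\tilde d_i$
between $d$ and $D_i$. Least squares reproduces the linear part exactly, so
\begin{equation}\label{eq:normal}
\Delta(d)=(1,0)\,G(d)^{-1}\Bigl[N_{Kz}(d)+\frac{h^2}2R(d)\Bigr],
\end{equation}
where $R(d)=(nh)^{-1}\sum_iK(U_i)z(U_i)U_i^2\,m''(\tilde d_i)$.

(a) We have $|R(d)|\le CS_K(d)$. Since $F$ is uniformly continuous,
\[
\sup_d\E S_K(d)\le\frac Ch\,\sup_d\{F(d+h)-F(d-h)\}=o(1/h).
\]
By Lemma \ref{lem:sums}(a), both terms in the bracket in \eqref{eq:normal} are
then $o_p(h)$, uniformly on $I$.

(b) All statements in this part are uniform over $d\in I$ with
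$|d-x|\le\delta$. The integral \eqref{eq:mean} tends to $f(x)\int_{A_x}g$, by
continuity of $f$ at $x$. (When $x=0$, the extra range $-d/h\le u<0$ has length
at most $\delta/h\to0$.) By Lemma \ref{lem:sums}(a), $S_g(d)$ has the same limit
in probability. Continuity of $m''$ gives
$|R(d)-m''(x)S_{u^2Kz}(d)|\le o(1)\,S_K(d)$. Thus
\[
G(d)^{-1}=\frac{\Gamma_x^{-1}}{f(x)}+o_p(1),\qquad
R(d)=m''(x)f(x)\int_{A_x}u^2Kz+o_p(1).
\]
Lemma \ref{lem:sums}(b) gives $N_{Kz}(d)=N_{Kz}(x)+o_p(r)$. Also
$N_{Kz}(x)=O_p(r)$, because
$\E|N_{Kz}(x)|^2\le C(nh^2)^{-1}\int_{x-h}^{x+h}\sigma^2f=O(r^2)$. Substituting
into \eqref{eq:normal}, and using \eqref{eq:equiv} and $h^2=O(r)$, proves both
claims.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
By \eqref{eq:root}, $\hat d^*=\inf\{d\in I:\psi(d)\le0\}$, where
\[
\psi(d)=\hat m(d)-\varepsilon\hat m(0)
       =m(d)-m(d^*)+\Delta(d)-\varepsilon\Delta(0).
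\]

\emph{Step 1: Locating the crossing.} By Lemma \ref{lem:fit}(a), we can choose a
nonrandom $\delta$, with $\delta/h\to0$ slowly enough that
$\sup_I|\Delta|=o_p(\delta)$. With probability tending to one,
$2\sup_I|\Delta|<a\delta/2$. On this event, since $m'\le-a$, we have $\psi>0$ on
$[0,d^*-\delta/2]$ and $\psi(d^*+\delta/2)<0$. Hence
$|\hat d^*-d^*|\le\delta/2$, which proves consistency.

\emph{Step 2: Solving for the crossing.} Let $L=\varepsilon L_0-L_{d^*}$. By
Lemma \ref{lem:fit}(b),
\[
\eta:=\sup_{|d-d^*|\le\delta}\bigl|\psi(d)-\{m(d)-m(d^*)-L\}\bigr|=o_p(r).
\]
On the event of Step 1, $\hat d^*$ is interior to this window. By the definition
of an infimum, every neighborhood of $\hat d^*$ contains a point where
$\psi\le0$ and a point where $\psi>0$. Continuity of $m$ therefore gives
\[
|m(\hat d^*)-m(d^*)-L|\le\eta .
\]
By the mean value theorem,
$m(\hat d^*)-m(d^*)=\{m'(d^*)+o_p(1)\}(\hat d^*-d^*)$. Since $L=O_p(r)$, it
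follows that $\hat d^*-d^*=L/m'(d^*)+o_p(r)$. The nonrandom part of $L/m'(d^*)$
is $B_n$, so
\begin{equation}\label{eq:linear}
\sqrt{nh}\,(\hat d^*-d^*-B_n)=\sum_iw_n(D_i)\,\xi_i+o_p(1),
\end{equation}
where
\[
w_n(d)=\frac r{m'(d^*)}\left[\frac{\varepsilon}{f(0)}K_0\Bigl(\frac dh\Bigr)
-\frac1{f(d^*)}K\Bigl(\frac{d-d^*}h\Bigr)\right].
\]

\emph{Step 3: The limit.} The summands in \eqref{eq:linear} are i.i.d.\ with
mean zero. For large $n$ the two terms of $w_n$ have disjoint supports. A change
of variables in each, with $nr^2h=1$ and Assumption \ref{as:reg}(i), gives
$n\int w_n^2\sigma^2f\to V$ and $n\int w_n^2f=O(1)$. Since $|w_n|\le Cr$, the
Lindeberg sum at level $t>0$ is at most
\[
\Bigl(n\int w_n^2f\Bigr)\sup_{d:\,w_n(d)\ne0}
\E\bigl[\xi_1^2\ind\{|\xi_1|>t/(Cr)\}\bigm|D_1=d\bigr].
\]
This tends to zero by Assumption \ref{as:reg}(iii). Lindeberg's theorem and
\eqref{eq:linear} complete the proof.
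\end{proof}

\section{Robustness Checks}\label{app:examples}

\begin{proof}[Proof of Proposition \ref{prop:needed}]
Each case modifies Example \ref{ex:benchmark} so that only the indicated part of
Assumption \ref{as:reg} fails.

\emph{(i) Continuity.} Redefine $f(1/2)=2$. This changes \eqref{eq:V} without
changing the law of the data.

\emph{(ii) Finite variance.} Multiply $\xi_i$ by $\sigma(D_i)$, where
$\sigma(d)=|d-1/4|^{-2}$ and $\sigma(1/4)=1$. Given the distances,
$\hat m(1/4)$ is normal with mean $3/4$ whenever $G(1/4)$ is invertible. The
observation nearest to $1/4$ is at distance $O_p(1/n)$ from it. Its weight in
the fit is $\{1+o_p(1)\}/(2nh)$, because
$G(1/4)\overset{p}{\to}\operatorname{diag}(1,1/3)$. The conditional variance of
$\hat m(1/4)$ therefore tends to infinity in probability. Meanwhile
$\hat m(0)\overset{p}{\to}1$, as $\sigma$ is bounded near $0$. Thus
$\liminf\Prob(\hat d^*\le1/4)\ge1/2$, and $\hat d^*$ is inconsistent.

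\emph{(iii) Uniform integrability.} Let $q(d)=|d(d-1/2)|^5$. Given
$D_i=d\notin\{0,1/2\}$, let $\xi_i=\pm q(d)^{-1/2}$ with probability $q(d)/2$
each, and $\xi_i=0$ otherwise. Then $\sigma^2=1$ on $I$ and $V=3/2$. Equation
\eqref{eq:linear} still holds, since its proof did not use (iii). The expected
number of observations with $w_n(D_i)\xi_i\ne0$ is $O(nh^6)\to0$. The limit law
is therefore the point mass at zero.

\emph{(iv) Bounded variation.} Let $Z\subset\R$ be a dense $G_\delta$ set of
Lebesgue measure zero, and reset $K(u)$ to zero for those $u\in Z$ with
$|u|>1/2$. No integral of the kernel changes, and almost surely neither does
$\hat m(0)$. By Baire's theorem, the points $d$ for which every $U_i(d)$ lies in
$Z$ are dense. At such points $\hat m(d)$ equals the fit with kernel
$\ind_{[-1/2,1/2]}$, whose square has integral $1$ rather than $1/2$. Apply
Lemma \ref{lem:fit}(b) to this kernel at $d^*$ and to the original kernel at
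$0$, and then argue as in Step 3. Uniformly over such points with
$|d-d^*|\le2r$,
\[
\psi(d)=d^*-d-r\{X_n+o_p(1)\},\qquad X_n\overset{d}{\to}N(0,2).
\]
Taking $d$ just below $d^*-r$ gives
$\liminf\Prob(\hat d^*\le d^*-r)\ge\Phi(-1/\sqrt2)$, where $\Phi$ is the
standard normal distribution function. This exceeds the value
$\Phi(-1/\sqrt{3/2})$ that the conclusion of Theorem \ref{thm:main} would
require.
\end{proof}

\end{document}
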